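# A SHARP THRESHOLD FOR SIZE-INDEPENDENT CONVERGENCE OF BINARY REWEIGHTED SUM-PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Roosta and Wainwright gave a condition under which reweighted sum-product reaches any fixed accuracy at every node in a number of iterations independent of the size of the graph. We determine how far this guarantee can be improved for parallel updates on binary pairwise models with maximum degree $d\ge3$, common edge weight $\rho\in[2/d,1)$, and couplings satisfying $\tanh(|\theta_{st}|/\rho)\le L$. It holds for all such models if and only if $L\nu\le1$, where $\nu$ is the positive root of $\nu^2-\rho(d-2)\nu-(\rho d-1)=0$. For $d=4$ and $\rho=1/2$, this replaces the earlier constant $2$ by the golden ratio. In the window $1/\nu<L<1/(\rho d-1)$, the fixed point is unique and another local algorithm approximates it in boundedly many rounds, yet reweighted sum-product needs $\Theta(\log n)$ iterations on $n$ nodes in the worst case. For $\rho=2/d$ and $L$ close to one, no constant damping avoids this. For $d\ge6$, every weight $\rho\in[2/d,1)$ gives size-independent convergence on a strictly smaller range of couplings than ordinary sum-product does.

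***Index terms:*** Markov random field; reweighted sum-product; convergence rate; lower bound; local algorithm.

## 1. INTRODUCTION

Message-passing algorithms are often run for a fixed number of iterations on very large graphs. It is therefore important to know when a number of iterations that does not grow with the graph suffices at every node. For ordinary sum-product on binary models of maximum degree $d$, the answer is governed by the uniqueness threshold of the $d$-regular tree [4, 5, 6]. Below it the updates contract in the maximum norm, and above it a homogeneous ferromagnet has several fixed points.

Reweighted sum-product [3] can have a unique fixed point at every coupling strength [3, 7]. Roosta and Wainwright [1] proved two results about its convergence. The first is a maximum-norm contraction condition for general binary models, which gives a size-independent rate. The second treats homogeneous models on $d$-regular graphs through a scalar recursion, and gives convergence at every coupling strength when $\rho d\le2$. The two results are far apart, and the authors describe the first as conservative.

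Later work does not close this gap. The journal version [2] uses the spectral radius of a nonnegative matrix. For regular graphs with equal couplings and no node potentials, that matrix has constant row sums and yields the same threshold as [1]. Conditions of a similar kind are known for the related $\alpha$-BP algorithm [8]. Special sequential schedules are known to converge [9], and size-independent bounds on the objective value are known for ordinary sum-product on ferromagnets [10]. Closest to our spectral calculation, Lindberg, Hendrickx and Wymeersch [11] analyze the linear updates that arise from hard equality constraints on finite regular graphs.

This paper finds the exact threshold for size-independent convergence of the parallel binary updates with weight $\rho\in[2/d,1)$. It lies strictly between the two thresholds of [1]. The upper bound exploits the cancellation caused by the reverse message, which is lost when absolute values are taken. The lower bound comes from a pattern of period four along the levels of a tree, which the scalar recursion cannot detect.

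Section 2 fixes notation. Section 3 states and proves the results, Section 4 evaluates the thresholds, and Section 5 lists what remains open.

## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a finite simple graph on $n$ nodes, and let $N(t)$ be the set of neighbors of $t$. We consider distributions on $\{-1,1\}^V$ of the form

$$p(x)\propto\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\}.$$

Each edge carries a weight $\rho_{st}=\rho_{ts}\in(0,1]$, and we write $\ell_{st}=\tanh(\theta_{st}/\rho_{st})$.

For $c\ge2$ and $\rho,L\in(0,1)$, let $\mathcal M(c,\rho,L)$ be the class of all weighted models, on all graphs and with arbitrary node potentials, such that

$$\rho\le\rho_{st}\le1,\qquad \sum_{u\in N(t)}\rho_{ut}\le c,\qquad |\ell_{st}|\le L .$$

A *$(d,\rho,L)$-ferromagnet* is a model on a $d$-regular graph with $\rho_{st}=\rho$ and $\ell_{st}=L$ on every edge. For such a model we put $c=\rho d$.

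### 2.2. Reweighted sum-product message-passing

The update of [3] is

$$M_{ts}(x_s)\ \propto\ \sum_{x_t}\exp\Big(\frac{\theta_{st}x_sx_t}{\rho_{st}}+\theta_tx_t\Big)\frac{\prod_{u\in N(t)\setminus s}M_{ut}(x_t)^{\rho_{ut}}}{M_{st}(x_t)^{1-\rho_{st}}}.$$

(Equation (2) of [1] prints the last exponent as $\rho_{st}$, but the bounds there use $1-\rho_{st}$.) In the variables $z_{ts}=\frac12\log[M_{ts}(1)/M_{ts}(-1)]$, the parallel update is $z^{m+1}=F(z^m)$, where

$$F_{ts}(z)=f_{st}\big(b_t(z)-z_{st}\big),\qquad b_t(z)=\theta_t+\sum_{u\in N(t)}\rho_{ut}z_{ut},\tag{1}$$

and $f_{st}(h)=\operatorname{artanh}(\ell_{st}\tanh h)$. The estimate of $p(x_t=1)$ after $m$ iterations is $\tau_t^m=\frac12(1+\tanh b_t(z^m))$. Stars denote values at a fixed point. The *damped* update with step $\alpha\in(0,1]$ is $z\mapsto(1-\alpha)z+\alpha F(z)$.

We say that convergence is *size-independent* on a class if $\max_s|\tau_s^m-\tau_s^*|\to0$ uniformly over the models in the class, their fixed points, and all initializations. The contraction coefficient of [1] is

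$$K=\max_{(t,s)}\Big\{\sum_{u\in N(t)\setminus s}\rho_{ut}|\ell_{ut}|+(1-\rho_{st})|\ell_{st}|\Big\}.$$

On $\mathcal M(c,\rho,L)$ it is at most $L(c+1-2\rho)$, and it equals this value for a $(d,\rho,L)$-ferromagnet.

## 3. CONVERGENCE ANALYSIS

### 3.1. Statement of main results

Our results involve the two quantities

$$\nu=\frac{c-2\rho+\sqrt{(c-2\rho)^2+4(c-1)}}{2},\qquad \gamma=L\max\{1,c-1\}.\tag{2}$$

The first satisfies $\nu=c-1+2(1-\rho)\frac{\nu}{\nu+1}$. Hence, for $\rho<1$,

$$c-1<\nu<c+1-2\rho .$$

The left side is the slope factor of the scalar recursion in [1], and the right side is the constant in $K$. All three coincide at $\rho=1$.

**Theorem 1.** *Let $z^m$ and $\tilde z^m$ be two sequences of parallel iterates for a model in $\mathcal M(c,\rho,L)$.*

*(a) For all $m\ge0$,*
$$\|z^m-\tilde z^m\|_\infty\le2\sqrt{m+1}\,(L\nu)^m\,\|z^0-\tilde z^0\|_\infty .$$

*(b) If $L\nu=1$, then $\|z^m-\tilde z^m\|_\infty\le Cm^{-1/4}$ for all $m\ge1$, where $C$ depends only on $c$ and $\rho$.*

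The next result shows that $\nu$ cannot be lowered, even for a ferromagnet with positive node potentials started from uniform messages.

**Theorem 2.** *Let $d\ge3$ and $1/(d-1)<\rho<1$. Consider $(d,\rho,L)$-ferromagnets on a graph of girth greater than $2m+2$.*

*(a) If all $\theta_s=0$, the Jacobian of the $m$-fold iterate of $F$ at the fixed point $0$ has $\ell_\infty$ operator norm at least $(L\nu)^m$.*

*(b) Suppose that $\gamma<1<L\nu$. There are $\delta>0$ and $m_0$, depending only on $(d,\rho,L)$, with the following property. If $m\ge m_0$, then on every such graph there are node potentials $0<\theta_s\le e^{-\delta m}$ for which the fixed point is unique, but the iterates started at $z^0=0$ satisfy $\max_s|\tau_s^m-\tau_s^*|\ge\delta$.*

For every $g$ there is a $d$-regular graph of girth at least $g$ on $O((d-1)^g)$ nodes [17]. Part (b) is therefore a lower bound of $\Omega(\log n)$ iterations.

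**Corollary 3.** *Let $d\ge3$, $2/d\le\rho<1$ and $c=\rho d$. Consider all binary models with maximum degree at most $d$, common weight $\rho$, and $|\theta_{st}|\le\eta$.*

*(a) Convergence of the parallel updates is size-independent on this class if and only if*
$$\eta\le\eta^*(d,\rho):=\rho\operatorname{artanh}(1/\nu).$$

*(b) If $d\ge6$, then $\eta^*(d,\rho)<\operatorname{artanh}\frac1{d-1}$, which is the threshold for ordinary sum-product.*

Above the threshold, random initialization does not give a bounded iteration count. For suitable weights and strong couplings, neither does damping.

**Theorem 4.** *Let $d\ge3$ and $2/d\le\rho<1$.*

*(a) Suppose that $\gamma<1<L\nu$. Take a $(d,\rho,L)$-ferromagnet with $\theta_s=0$ on an $n$-node graph of girth at least $\log\log n$, and let the entries of $z^0$ be independent standard Gaussians. For some $\delta=\delta(d,\rho,L)>0$, the last iteration at which $\max_s|\tau_s^m-\tau_s^*|>\delta$ is $\Theta(\log\log n)$, with probability tending to one as $n\to\infty$.*

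*(b) Suppose that $c(c-2)^2<2(c-2\rho)^2$, which always holds for $\rho=2/d$. There is $L_0<1/(c-1)$ such that, for $L_0\le L<1/(c-1)$ and every fixed $\alpha\in(0,1]$, the conclusion of Theorem 2(b) holds for the damped updates, with constants that may depend on $\alpha$. For $d=4$ and $\rho=1/2$, one may take $L_0=4/5$.*

The following auxiliary result shows that the order $\log n$ is tight, and that the slowdown is caused by the algorithm rather than by the fixed point. Part (a) is an elementary nonlinear counterpart of the spectral bound in [11].

**Proposition 5.** *Consider a model in $\mathcal M(c,\rho,L)$ with $\gamma<1$, and put $\bar\gamma=cL/(1+(c-1)L^2)$, so that $\bar\gamma<1$.*

*(a) $F$ is a $\gamma$-contraction in the norm $(\sum_{(t,s)}\rho_{st}z_{ts}^2)^{1/2}$. The fixed point is therefore unique, and $\|z^m-z^*\|_\infty\le C\sqrt n\,\gamma^m$ for $m\ge1$, where $C=C(c,\rho,L)$.*

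*(b) There is an iteration, in which each node uses only its neighbors' current values, whose estimates after $m$ rounds are within $\frac\pi2\bar\gamma^m$ of $\tau^*$ at every node. Moreover,*
$$|\tau_s^*-\tfrac12|\le\frac{\max_t|\theta_t|}{2(1-\bar\gamma)} .$$

### 3.2. Proof of Theorem 1

We unroll the graph and follow a weighted sum of squared errors. The main step is to weight messages moving toward the root differently from those moving away. Two lemmas are needed, one for an edge and one for a node.

**Lemma 6.** *Let $f(h)=\operatorname{artanh}(\ell\tanh h)$ with $|\ell|\le L$, and put $a=(1-L^2)/6$. Then $D=|f(h)-f(h')|$ satisfies $D^2+aD^4\le L^2(h-h')^2$.*

*Proof.* We may assume that $\ell>0$. We have
$$f'(h)=\frac{\ell}{1+(1-\ell^2)\sinh^2h},\qquad |f(h)|\le|h|\le|\sinh h| .$$
Thus $(f^{-1})'(z)\ge(1+(1-L^2)z^2)/L$ on the range of $f$. Integration over an interval of length $D$ gives $L|h-h'|\ge D+(1-L^2)D^3/12$, and squaring proves the claim. □

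Put
$$\beta=\frac{1-\rho}{c-1-\rho}\in(0,1],\qquad A(\lambda)=(c-\rho)e^{\lambda/2}-\rho e^{-\lambda/2}.$$
Let $\nu(\lambda)$ be the positive root of $x^2-A(\lambda)x-(c-1)=0$, so that $\nu(0)=\nu$. Only $\lambda=0$ is used for part (a).

**Lemma 7.** *There is $\lambda_0=\lambda_0(c,\rho)>0$ with the following property. Let $|\lambda|\le\lambda_0$ and $r\in[\rho,1]$, let $(q_u)$ be a probability vector, and let $y$ and $x_u$ be real. Then $S=ry+(c-r)\sum_uq_ux_u$ satisfies*

$$(S-y)^2+e^{-\lambda}\beta\sum_uq_u(S-x_u)^2\le\nu(\lambda)^2\Big(\beta y^2+e^{-\lambda}\sum_uq_ux_u^2\Big).$$

*Proof.* Since $A(0)>0$, we may choose $\lambda_0$ so that $A(\lambda)>0$. Then $\nu(\lambda)^2\ge1\ge\beta$. Write $\bar x=\sum_uq_ux_u$. The variance $\sum_uq_u(x_u-\bar x)^2$ enters the left side with coefficient $e^{-\lambda}\beta$ and the right side with coefficient $e^{-\lambda}\nu(\lambda)^2$. It therefore suffices to treat the case where all $x_u$ equal $\bar x$.

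In that case the claim follows from $\|B\|_2\le\nu(\lambda)$, where

$$B=\begin{pmatrix}(c-r)e^{\lambda/2}&-(1-r)/\sqrt\beta\\ (c-1-r)\sqrt\beta&re^{-\lambda/2}\end{pmatrix}.$$

Indeed, $B$ sends $(e^{-\lambda/2}\bar x,\ \sqrt\beta\,y)$ to $(S-y,\ e^{-\lambda/2}\sqrt\beta\,(S-\bar x))$.

The determinant of $B$ is $c-1$, and its squared Frobenius norm is

$$\Phi(r,\lambda)=(c-r)^2e^\lambda+r^2e^{-\lambda}+(1-r)^2/\beta+\beta(c-1-r)^2 .$$

Since $c\ge2$, the function $\Phi(\cdot,0)$ is strictly decreasing on $[\rho,1]$. After reducing $\lambda_0$, we thus have $\Phi(1,\lambda)\le\Phi(\rho,\lambda)$. Convexity in $r$ and the choice of $\beta$ now give

$$\Phi(r,\lambda)\le\Phi(\rho,\lambda)=A(\lambda)^2+2(c-1).$$

The singular values $s_1\ge s_2$ of $B$ therefore satisfy $s_1s_2=c-1$ and $s_1-s_2\le A(\lambda)$. Hence $s_1\le\nu(\lambda)$. □

**The level recursion.** Fix a directed edge $(t_0,s_0)$, and lift the model and both sequences to the universal covering tree. The lifted sequences again satisfy (1). Put $\Delta^k=z^k-\tilde z^k$.

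Give $t_0$ and $s_0$ level $0$, and declare each to be the parent of the other. Every other vertex $t$ has level $|t|$ equal to its distance from $\{t_0,s_0\}$, and its parent $\pi(t)$ is its neighbor one level lower. The children of a vertex are its neighbors other than its parent.

For a child $u$ of $t$, put $q_u=\rho_{ut}/(c-\rho_{t\pi(t)})$. These numbers sum to at most one over the children of $t$. Set $p_t=1$ at level $0$ and $p_u=p_tq_u$ thereafter, so that $\sum_{|t|=j}p_t\le2$ for all $j$. Define

$$X_j^k=\sum_{|t|=j}p_t\big(\Delta^k_{t\pi(t)}\big)^2,\qquad Y_j^k=\sum_{|t|=j}p_t\big(\Delta^k_{\pi(t)t}\big)^2 .$$

Note that $X_0^k=Y_0^k$. Define $\hat X_j^k$ and $\hat Y_j^k$ in the same way, with $\Delta^2+a\Delta^4$ in place of $\Delta^2$.

At a vertex $t$, apply Lemma 7 with $r=\rho_{t\pi(t)}$, $y=\Delta^k_{\pi(t)t}$ and $x_u=\Delta^k_{ut}$. If $\sum_uq_u<1$, add a fictitious child with $x_u=0$, and discard its nonnegative term on the left. Then $S=b_t(z^k)-b_t(\tilde z^k)$. So $S-y$ and $S-x_u$ are the differences between the arguments of $f$ in the messages leaving $t$. Apply Lemma 6, multiply by $p_t$, and sum over level $j$. For $|\lambda|\le\lambda_0$, this gives

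$$\hat X_j^{k+1}+e^{-\lambda}\beta\hat Y_{j+1}^{k+1}\le L^2\nu(\lambda)^2\big(\beta Y_j^k+e^{-\lambda}X_{j+1}^k\big).\tag{3}$$

**Part (a).** For $0\le k\le m$, let $E^k=\sum_{j=0}^{m-k}(X_j^k+\beta Y_{j+1}^k)$. Sum (3) with $\lambda=0$ over $0\le j\le m-k-1$, and use $\beta Y_0^k\le X_0^k$. This yields $E^{k+1}\le(L\nu)^2E^k$. Since $E^0\le4(m+1)\|\Delta^0\|_\infty^2$ and $(\Delta^m_{t_0s_0})^2\le E^m$, part (a) follows.

**Part (b).** We use a smooth weight that travels toward the root, in the spirit of Davies' exponential weights [18]. All constants below depend only on $c$ and $\rho$.

After one iteration every message has absolute value at most $\operatorname{artanh}L$. We may therefore assume that $\|\Delta^0\|_\infty\le2\operatorname{artanh}L$. We may also assume that $\epsilon:=m^{-1/2}\le\lambda_0$, since smaller $m$ can be absorbed in $C$.

Because $L\nu(0)=1$, there is a real $v$ with $2\log(L\nu(\lambda))=v\lambda+O(\lambda^2)$. Put

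$$\psi(\xi)=\sqrt{1+\xi^2},\qquad \xi_j^k=\epsilon\big(j-v(m-k)\big),\qquad W_j^k=e^{-\psi(\xi_j^k)} .$$

For given $j$ and $k$, take $\lambda=\epsilon\psi'(\xi_j^k)$. Since $|\psi'|\le1$ and $|\psi''|\le1$, we have $|\lambda|\le\epsilon$ and

$$\frac{W_{j+1}^k}{W_j^k}=e^{-\lambda+O(\epsilon^2)},\qquad \frac{W_j^{k+1}}{W_j^k}=e^{-v\lambda+O(\epsilon^2)},\qquad \frac{W_{j+1}^{k+1}}{W_j^k}=e^{-(v+1)\lambda+O(\epsilon^2)} .$$

Multiplying (3) by $W_j^ke^{-v\lambda}$ gives

$$W_j^{k+1}\hat X_j^{k+1}+\beta W_{j+1}^{k+1}\hat Y_{j+1}^{k+1}\le e^{C_1/m}\big(\beta W_j^kY_j^k+W_{j+1}^kX_{j+1}^k\big).\tag{4}$$

Now redefine $E^k=\sum_{j\ge0}(W_j^kX_j^k+\beta W_{j+1}^kY_{j+1}^k)$. This is a sum of squared errors whose coefficients total at most $C_2/\epsilon$. In particular, $E^0=O(1/\epsilon)$. Sum (4) over $j\ge0$, use $\beta Y_0^k\le X_0^k$, and apply the Cauchy–Schwarz inequality to the quartic terms:

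$$E^{k+1}+\frac{a\epsilon}{C_2}(E^{k+1})^2\le e^{C_1/m}E^k .$$

The numbers $u_k=(a\epsilon/C_2)e^{-C_1k/m}E^k$ thus satisfy $u_{k+1}+u_{k+1}^2\le u_k$ and $u_0\le C_3$. Unless $u_m=0$, it follows that $1/u_{k+1}-1/u_k\ge1/(1+C_3)$ for every $k<m$. In either case $u_m\le(1+C_3)/m$, and so $E^m=O(m^{-1/2})$. Finally, $W_0^m=e^{-1}$ gives $(\Delta^m_{t_0s_0})^2\le eE^m$. □

### 3.3. Proof of Proposition 5

**Part (a).** Let $\Delta$ be the difference of two message vectors. At a node $t$, put $c_t=\sum_s\rho_{st}\le c$ and $S=\sum_s\rho_{st}\Delta_{st}$. By Cauchy–Schwarz, $S^2\le c\sum_s\rho_{st}\Delta_{st}^2$. Hence

$$\sum_s\rho_{st}(S-\Delta_{st})^2=\sum_s\rho_{st}\Delta_{st}^2+(c_t-2)S^2\le(c-1)^2\sum_s\rho_{st}\Delta_{st}^2 .$$

Summing over $t$ and using $|f_{st}'|\le L$ proves the contraction. The maximum-norm bound follows because $\|z^1-z^*\|_\infty\le2\operatorname{artanh}L$ and the weights of all directed edges total at most $cn$.

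**Part (b).** We eliminate the edge variables, as in the belief optimization method of Welling and Teh [14]. Edge correlation coefficients then enter the derivatives, as they do in [15].

Given real numbers $b_s,b_t$, the equations
$$w_{ts}=f_{st}(b_t-w_{st}),\qquad w_{st}=f_{st}(b_s-w_{ts})$$
have a unique solution, because $|f_{st}'|\le L<1$. The solution is smooth in $(b_s,b_t)$. Put $h_t=b_t-w_{st}$ and $h_s=b_s-w_{ts}$, and let $g_t=f_{st}'(h_t)$, $g_s=f_{st}'(h_s)$ and $\kappa_{st}=\sqrt{g_sg_t}\le L$. Differentiation gives

$$dw_{ts}=\frac{g_t\,db_t-\kappa_{st}^2\,db_s}{1-\kappa_{st}^2}.\tag{5}$$

The two-spin distribution with coupling $\theta_{st}/\rho_{st}$ and fields $h_s,h_t$ has means $\tanh b_s$ and $\tanh b_t$. Differentiating each mean with respect to the other field shows that its covariance equals both $g_t\operatorname{sech}^2b_s$ and $g_s\operatorname{sech}^2b_t$. Therefore

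$$|g_t|\operatorname{sech}b_s=\kappa_{st}\operatorname{sech}b_t.\tag{6}$$

Let $\Psi_s(b)$ be the solution $b_s'$ of
$$b_s'=\theta_s+\sum_{t\in N(s)}\rho_{st}\,w_{ts}(b_s',b_t).$$
It exists and is unique, because the right side is bounded and, by (5), nonincreasing in $b_s'$. The vector $b(z^*)$ is a fixed point of $\Psi$.

Use the coordinates $\phi=\arcsin(\tanh b)\in(-\pi/2,\pi/2)$, for which $d\phi=\operatorname{sech}b\,db$. By (5) and (6), evaluated at the pairs $(b_s',b_t)$,

$$\sum_t\Big|\frac{\partial\phi_s'}{\partial\phi_t}\Big|
=1-\frac{1-\sum_t\rho_{st}\frac{\kappa_{st}}{1+\kappa_{st}}}{1+\sum_t\rho_{st}\frac{\kappa_{st}^2}{1-\kappa_{st}^2}}
\le1-\frac{1-\frac{cL}{1+L}}{1+\frac{cL^2}{1-L^2}}=\bar\gamma .$$

The numerators are positive because $\gamma<1$. So $\Psi$ is a $\bar\gamma$-contraction in the maximum norm in these coordinates. Since $\tau=\frac12(1+\sin\phi)$, the first claim follows.

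For the second, $w_{ts}(0,0)=0$ and monotonicity give $|\Psi_s(0)|\le|\theta_s|$. Hence $\|\phi^*\|_\infty\le\max_t|\theta_t|+\bar\gamma\|\phi^*\|_\infty$. □

### 3.4. Proofs for regular ferromagnets

Let $\mathbb T$ be the infinite $d$-regular tree. Assign integer heights so that each vertex has one neighbor one level below it and $d-1$ neighbors one level above it. Fix a period $P$, and index heights by $j\in\mathbb Z/P\mathbb Z$.

Call a configuration *layered* if each vertex of height $j$ has node potential $\theta_j$, receives the message $y_j$ from below, and receives the message $x_j$ from each neighbor above. The update preserves layered configurations. With $f(h)=\operatorname{artanh}(L\tanh h)$, it reads

$$x_{j-1}\leftarrow f\big(\theta_j+(c-\rho)x_j-(1-\rho)y_j\big),\qquad y_{j+1}\leftarrow f\big(\theta_j+(c-1-\rho)x_j+\rho y_j\big).$$

Define linear maps by $(\Sigma z)_t=\rho\sum_uz_{ut}$, $(\iota\theta)_{ts}=\theta_t$ and $(Rz)_{ts}=z_{st}$, and put $U=\iota\Sigma-R$. Then $F(z)=f(\iota\theta+Uz)$ coordinatewise, and $R^2=I$.

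The complex layered message vectors split into the $U$-invariant planes $(x_j,y_j)=\zeta^j(x,y)$, where $\zeta^P=1$. On such a plane $U$ has the matrix

$$\begin{pmatrix}\zeta(c-\rho)&-\zeta(1-\rho)\\ \zeta^{-1}(c-1-\rho)&\zeta^{-1}\rho\end{pmatrix},$$

whose eigenvalues are the roots of

$$\mu^2-\big((c-\rho)\zeta+\rho\zeta^{-1}\big)\mu+(c-1)=0.\tag{7}$$

This is the relation of [11], with the adjacency eigenvalue replaced by the value $(d-1)\zeta+\zeta^{-1}$ belonging to a bounded eigenfunction on the tree (see [12]). At $\zeta=1$, one root is the scalar factor $c-1$. At $\zeta=i$, one root is $\mu=i\nu$.

We pass to finite graphs as follows. After $m$ iterations, damped or not, the messages at a vertex depend only on the data in the ball of radius $m+1$ around it. If $G$ is $d$-regular with girth greater than $2m+2$, any vertex of $\mathbb T$ can be sent to any vertex of $G$ by a covering map that is injective on this ball. Data copied from the ball then produce the same values at its center.

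**Proof of Theorem 2(a).** Take $P=4$ and an eigenvector of $U$ with eigenvalue $i\nu$. Choose a directed edge of $\mathbb T$ on which its modulus is largest. The row of $(LU)^m$ indexed by this edge must have $\ell_1$ norm at least $(L\nu)^m$. Since $f'(0)=L$, the same row occurs in the Jacobian on $G$. □

The next lemma turns a growing mode into an error of constant size. Its core is the standard argument that linear instability implies nonlinear instability (see [13]).

**Lemma 8.** *Let $c>1$, $\gamma<1$ and $\alpha\in(0,1]$. Suppose that, for some root of unity $\zeta$, a root $\mu$ of (7) satisfies $|1-\alpha+\alpha L\mu|>1$. Then there is $\delta>0$ such that, for every sufficiently large $m$, each of the following two kinds of layered data can be chosen so that the damped iterates satisfy $\max_j|b_j(z^m)|\ge\delta$:*

*(i) $z^0=0$ and $0<\theta_j\le e^{-\delta m}$;*

*(ii) $\theta=0$ and $\|z^0\|_\infty\le e^{-\delta m}$.*

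*Proof.* Choose $P$ with $\zeta^P=1$, and regard $w=(z,\theta)\in\mathbb R^{3P}$ as the state. One damped step is a smooth map $H$ with $H(0)=0$. Its derivative at $0$ is

$$Q(z,\theta)=\big((1-\alpha)z+\alpha L(Uz+\iota\theta),\ \theta\big).$$

Write $\mathbb R^{3P}=V_+\oplus V_-$, where $V_+$ is the spectral subspace of $Q$ for eigenvalues of modulus greater than one, and $V_-$ is that for the rest. Then $V_+\ne0$, and $\theta=0$ on $V_+$.

*Step 1: the map $b(w)=\theta+\Sigma z$ is injective on $V_+$.* A root of (7) that contributes to $V_+$ has $L|\mu|>1$. The two roots have product $c-1$, and $L^2(c-1)<1$. So each plane contributes at most one eigenvalue, which is simple on that plane. Its eigenvector has $\Sigma z\ne0$, since otherwise $Uz=-Rz$ and $\mu=\pm1$. Thus $\Sigma z$ is a nonzero multiple of the sequence $(\zeta^j)_j$ for that plane. These sequences are linearly independent for distinct $\zeta$.

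*Step 2: an initial direction.* We choose $w^\circ\notin V_-$. For (ii), take any nonzero vector of $V_+$.

For (i), let $l$ be a left eigenvector of $U$ for the given root $\mu$, and put $\chi=1-\alpha+\alpha L\mu$. We have $l\iota\ne0$, since otherwise $lU=-lR$ and $\mu=\pm1$. The vector $(l,\ \alpha L\,l\iota/(\chi-1))$ is a left eigenvector of $Q$ with eigenvalue $\chi$, so it annihilates $V_-$. Choose a vector $\theta^\circ$ with positive entries and $l\iota\theta^\circ\ne0$, and put $w^\circ=(0,\theta^\circ)$.

*Step 3: growth.* Choose $\sigma>0$ and norms on $V_\pm$ such that $\|Qw\|\ge(1+3\sigma)\|w\|$ on $V_+$ and $\|Qw\|\le(1+\sigma)\|w\|$ on $V_-$. Rescale the norm on $V_-$ so that $w^\circ$ lies in the cone $\{\|w_-\|\le\|w_+\|\}$. On the whole space use $\|w\|=\max\{\|w_+\|,\|w_-\|\}$.

For some $C$ we have $\|H(w)-Qw\|\le C\|w\|^2$ whenever $\|w\|\le1$. Fix $0<\delta_0\le\min\{1,\sigma/C\}$. If $w$ is in the cone and $\|w\|\le\delta_0$, then

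$$\|H(w)_+\|\ge(1+2\sigma)\|w\|\ge\|H(w)_-\|.\tag{8}$$

Given $m$, continuity provides $\epsilon>0$ such that the orbit $w^k=H^k(\epsilon w^\circ)$ has $\max_{0\le k\le m}\|w^k\|=\delta_0$. By (8), this orbit remains in the cone and its norm increases. Thus

$$\|w_+^m\|=\delta_0,\qquad \|w^k\|\le\delta_0(1+2\sigma)^{k-m}\quad(0\le k\le m).$$

In particular, $w^0$ is exponentially small in $m$. Also,

$$\|w_-^m\|\le(1+\sigma)^m\|w^0\|+C\sum_{k<m}(1+\sigma)^{m-1-k}\|w^k\|^2\le\delta_0\Big(\frac{1+\sigma}{1+2\sigma}\Big)^m+\frac{C\delta_0^2}{2\sigma}.$$

By Step 1, $\|b(w^m)\|_\infty\ge C_4\delta_0-C_5\|w_-^m\|$ for positive constants independent of $\delta_0$ and $m$. This is at least $C_4\delta_0/2$ if $\delta_0$ is fixed small enough and $m$ is large. □

**Proof of Theorem 2(b).** Apply Lemma 8(i) with $\alpha=1$, $\zeta=i$ and $\mu=i\nu$. Choose a vertex of $\mathbb T$ at which $|b(z^m)|\ge\delta$. Copy the node potentials from its ball of radius $m+1$ to the ball around a node $s$ of $G$, and give all other nodes the potential $e^{-\delta m}$. Then $|\tau_s^m-\frac12|\ge\frac12\tanh\delta$.

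The model belongs to $\mathcal M(\max\{c,2\},\rho,L)$. By Proposition 5, its fixed point is unique and $|\tau_s^*-\frac12|=O(e^{-\delta m})$. Reducing $\delta$ completes the proof. □

**Proof of Theorem 4(a).** Here $z^*=0$. For the lower bound, take $m=\lfloor\log\log n/(3\log d)\rfloor$. The girth exceeds $2m+2$ for large $n$.

Lemma 8(ii) gives a pattern of initial messages on a ball of radius $m+1$ that produces $|b|\ge\delta$ at the center at time $m$. In the maximum norm, $F$ is $(c+1)$-Lipschitz and $b$ is $c$-Lipschitz. Hence any initialization within $\frac\delta2(c+1)^{-m-1}$ of this pattern on the ball produces $|b|\ge\delta/2$ at the center.

The ball has $O(d^m)$ directed edges and $d^m\le(\log n)^{1/3}$. This event therefore has probability at least $\exp(-O(md^m))=n^{-o(1)}$. A greedy selection gives $\Omega(n/d^{2m})=n^{1-o(1)}$ disjoint balls, whose events are independent. With probability tending to one, at least one of them occurs. This proves the lower bound for any accuracy smaller than $\frac12\tanh(\delta/2)$.

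For the upper bound, $b_s(z^k)$ is an odd function of $z^0$, so it has mean zero. By Proposition 5(a), it is Lipschitz in the Euclidean norm with constant $\rho\sqrt d\,\gamma^k$. Gaussian concentration [19] gives, for any $\varepsilon>0$,

$$\Pr\big(|b_s(z^k)|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{2\rho^2d\,\gamma^{2k}}\Big).$$

The sum of these bounds over all $s$ and all $k\ge C\log\log n$ tends to zero if $C$ is large enough. □

**Proof of Theorem 4(b).** If a root of (7) has $L\operatorname{Re}\mu>1$, then $|1-\alpha+\alpha L\mu|>1$ for every $\alpha\in(0,1]$. (The same criterion is used for Gaussian models in [16].) In that case the proof of Theorem 2(b) applies to the damped updates. It therefore suffices to find a root with $\operatorname{Re}\mu>c-1$ for some root of unity $\zeta$. By continuity of the roots and density of the roots of unity, any $\zeta$ on the unit circle will do.

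A number $\mu\ne0$ is a root for some such $\zeta$ exactly when $J(\mu)=\mu+(c-1)/\mu$ lies on the ellipse

$$\Big(\frac{\operatorname{Re}J}{c}\Big)^2+\Big(\frac{\operatorname{Im}J}{c-2\rho}\Big)^2=1.\tag{9}$$

Suppose that $\operatorname{Re}\mu_0>0$ and that $J(\mu_0)$ is strictly inside the ellipse. Moving $\mu_0$ to the right until its image meets the ellipse then gives a root with larger real part.

Take $\mu_0=(c-1)(1+it)$. The left side of (9) equals

$$1-t^2\Big(\frac2c-\frac{(c-2)^2}{(c-2\rho)^2}\Big)+O(t^4),$$

which by hypothesis is less than one for small $t\ne0$. This gives the required root.

For $d=4$ and $\rho=1/2$, take $\mu_0=\frac54+\frac i2$ instead. The left side of (9) is then $(225^2+52^2)/232^2<1$, so there is a root with $\operatorname{Re}\mu>5/4$. □

### 3.5. Proof of Corollary 3

**Part (a).** Put $L=\tanh(\eta/\rho)$, so that the class lies in $\mathcal M(c,\rho,L)$. If $L\nu\le1$, a fixed point exists by Proposition 5(a). Since all messages are bounded by $\operatorname{artanh}L$ after one step, Theorem 1 gives size-independent convergence.

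If $L\nu>1$, choose $L'\le L$ with $1/\nu<L'<1/(c-1)$. Theorem 2(b) then gives, for every large $m$, a member of the class whose error at iteration $m$ is at least $\delta$.

**Part (b).** By (2), $\rho=(\nu^2+1)/((d-2)\nu+d)$. Moreover, $\nu$ increases with $\rho$ and equals $d-1$ at $\rho=1$. Put $\eta_1=\operatorname{artanh}\frac1{d-1}=\frac12\log\frac d{d-2}$. The claim is that

$$g(\nu)=(\nu^2+1)\operatorname{artanh}(1/\nu)-\eta_1\big((d-2)\nu+d\big)<0 .$$

Expansion in powers of $1/\nu$ shows that $g$ is convex on $(1,\infty)$, and $g(d-1)=0$. It is therefore enough to prove the claim at $\rho=2/d$. There $\nu-1/\nu=2(d-2)/d$, which gives

$$\eta^*(d,2/d)=\frac1d\operatorname{arsinh}\frac d{d-2}.\tag{10}$$

For $d=6$ we have $d\eta^*<1.20<1.21<d\eta_1$, and for $d=7$ we have $d\eta^*<1.14<1.17<d\eta_1$. For $d\ge8$, concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives

$$d\eta^*\le\operatorname{arsinh}1+\frac{\sqrt2}{d-2}<1+\frac1d<d\eta_1 .$$

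The middle inequality holds because $\operatorname{arsinh}1<0.882$, while $\frac{\sqrt2}{d-2}-\frac1d$ decreases in $d$ and is below $0.111$ at $d=8$. □

## 4. NUMERICAL ILLUSTRATION

The table compares coupling thresholds at $\rho=2/d$, computed from the formulas above. At this weight the variational problem is concave [7], and the scalar recursion of [1] converges for every coupling.

| $d$ | Condition $K<1$ of [1] | Exact threshold (10) | Ordinary sum-product |
|---|---|---|---|
| 3 | 0.462 | 0.606 | 0.549 |
| 4 | 0.275 | 0.361 | 0.347 |
| 5 | 0.196 | 0.257 | 0.255 |
| 6 | 0.153 | 0.199 | 0.203 |
| 10 | 0.081 | 0.105 | 0.112 |

In these cases the coupling bound of [1] can be raised by about 30 percent, and no further. For $d=4$, we have $\nu=(1+\sqrt5)/2$ and $\eta^*=\frac34\log\nu$. Thus reweighting with $\rho=1/2$ makes the uniqueness threshold infinite, but raises the threshold for size-independent convergence by only about four percent.

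The threshold also governs sensitivity to message errors, studied for ordinary sum-product in [5]. If $L\nu<1$, telescoping Theorem 1(a) shows that errors of size $\varepsilon$ in every update displace the iterates by $O(\varepsilon)$, uniformly in time and in the graph. The run in Theorem 2(b), by contrast, can be viewed as a run of the model with $\theta_s=0$, started at its fixed point, with errors of size at most $e^{-\delta m}$. On graphs of logarithmic girth, errors of size $n^{-\Omega(1)}$ can thus grow to constant size.

The obstruction requires exponential growth of the graph. A message at time $m$ depends only on a ball of radius $m$, so we may replace the initial messages outside that ball by their fixed-point values. Proposition 5(a) then holds with $n$ replaced by the size of the ball. On lattices of fixed dimension, convergence is therefore size-independent whenever $\gamma<1$. This is consistent with the fast convergence on a lattice observed in [1].

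## 5. CONCLUSION

For parallel updates on binary models of maximum degree $d\ge3$ with common weight $\rho\in[2/d,1)$, size-independent convergence holds exactly when $L\nu\le1$. Between this threshold and the uniqueness threshold $L(\rho d-1)=1$ lies a regime with no counterpart for ordinary sum-product. In it the fixed point can be computed locally, but the reweighted updates need logarithmically many iterations in the worst case.

Several questions remain. For $\rho<2/d$, Theorem 1 with $c=2$ is sufficient but is not matched by our lower bound. We have not found the exact threshold for damped updates, or the best exponent in Theorem 1(b). Larger alphabets and sequential schedules are not treated.
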